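# Tight Error Bounds for Decentralized Gradient Descent: Local Updates and Directed Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant step size $\eta$, decentralized gradient descent (DGD) and diffusion converge to a fixed point that differs from the optimum. We determine how large this error can be for $\mu$-strongly convex, $L$-smooth objectives, asymmetric weight matrices, and any number $T$ of local gradient updates. For $T\ge2$ and $\eta\le1/L$, the error per unit of heterogeneity is at most $6\sqrt{\eta T/(\mu\Gamma)}$. The *harmonic gap* $\Gamma$ combines two measures of connectivity, with a relative weight of order $\ln(1+\eta LT)$. On every network, this bound is tight up to an absolute constant for sufficiently ill-conditioned problems, and we find the exact constant as $\eta LT\to\infty$. The logarithm is necessary, although it is absent for quadratic objectives. For $T=1$ we give a closed-form bound that is attained on every circulant network. These results sharpen the main bounds of Larsson and Michelusi and answer their question about asymmetric weights.

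## I. Introduction

In decentralized learning and estimation, $N$ agents minimize an average of local objectives $f_1,\dots,f_N$ by alternating gradient updates with averaging over a network. Larsson and Michelusi [1] analyzed DGD and diffusion for a symmetric weight matrix. They showed that both algorithms contract to a fixed point $\hat x$ with the best possible factor, $1-\eta\mu$ per gradient update. For one update per iteration, they proved that

$$\|\hat x-x_*\|\le\eta\kappa\Lambda\|\nabla f(x_*)\|,\tag{1}$$

where $x_*$ is the optimum, $\kappa=L/\mu$, and $\Lambda$ is a topology factor. For $T>1$ updates, their bound has a leading term proportional to $\eta T\kappa$ and a remainder $O(\eta^2T^2)$. They noted that these bounds could be improved, and left deterministic asymmetric weights as an open problem.

This paper addresses both points. Our upper bounds come from an energy inequality that treats all $T$ local updates together, with no expansion in $\eta T$. Our lower bounds come from lifting scalar periodic trajectories to three-dimensional problems with a distant optimum.

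### A. Literature on the Fixed-Point Error

An $O(\eta)$ error bound for DGD appears in [2], and [3] uses (1) to derive a first-order expansion of the error. For symmetric weights with spectral gap $p$, the analysis in [4] already gives an error of order $\sqrt\kappa\,\eta T/p$ for the network average, provided that $\eta LT=O(p)$. Thus the order $\sqrt\kappa$ at small step sizes is known. We need neither symmetry nor a restriction on $\eta LT$.

Federated learning is diffusion on a complete graph, and its fixed point is studied in [5]–[7]. The closest result is that of Wang [8], who found the exact worst-case error for quadratic objectives, and for proximal updates on general objectives. We show that the quadratic formula fails for gradient updates on general objectives.

For nonnegative asymmetric weights and $T=1$, contraction arguments and $O(\eta)$ bounds appear in [9], [10]. The weighted norm below is used for this purpose in [10]. The smallest nonzero singular value of $I-W$, which governs our bounds at small step sizes, is the spectral gap studied in [11].

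Our lower bounds use the interpolation theorem of [12], which also underlies the numerical worst-case analyses in [13]. Our energy inequality adapts the classical time-weighted estimate for gradient flows [14], using the two-gradient descent inequality found, for example, in [15].

### B. Specific Technical Contributions

1. **An explicit bound for every $T\ge2$.** The harmonic gap theorem (HGT) covers both algorithms on directed networks and has no remainder term.
2. **A converse on every network.** The dependence of the HGT on $W$, $\eta$, $T$ and $L$ is optimal as $\mu\to0$. We also find the exact asymptotic constant.
3. **A closed-form bound for $T=1$.** It allows asymmetric weights and replaces $\kappa$ in (1) by $(\kappa+1)/(2\sqrt\kappa)$.

The limitations are as follows. The HGT requires $\eta\le1/L$. At a fixed condition number, we prove matching lower bounds only for circulant networks, with further conditions when $T\ge2$. The lower bounds use a three-dimensional parameter.

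### C. Roadmap

Section II gives the tools, and Section III proves the upper bounds. Section IV states the converse. Section V discusses consequences and extensions, and Section VI concludes. The appendix contains scalar estimates and the worst-case constructions.

### D. Notation and Conventions

Fix $N\ge2$ and a positive probability vector $\pi$. For stacked vectors $x=(x_1,\dots,x_N)$ with $x_n\in\mathbb R^d$, let $\langle x,y\rangle=\sum_n\pi_nx_n^\top y_n$. The associated vector and operator norms are $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm on $\mathbb R^d$. Matrices of size $N\times N$ act blockwise.

Write $x=\bar x+\tilde x$, where every block of $\bar x$ equals $\sum_n\pi_nx_n$. This decomposition is orthogonal. Let $\mathcal V=\{x:\bar x=0\}$.

Each $f_n$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$. So is $f(x)=\sum_n\pi_nf_n(x_n)$ with respect to $\langle\cdot,\cdot\rangle$, and its gradient in that inner product has blocks $\nabla f_n(x_n)$. Set

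$$\tau=\eta T,\qquad\ell=\eta LT,\qquad\theta=\frac1{\eta L},\qquad H=\sum_{k=0}^{T-1}\frac1{\theta+2k}.\tag{2}$$

For $\eta\le1/L$, comparison with an integral gives

$$\tfrac12\ln(1+2\ell)\le H\le\min\{\ell,\ 1+\tfrac12\ln(1+2\ell)\}.\tag{3}$$

Sums over $k$ run from $0$ to $T-1$ unless indicated, and $(\cdot)^+=\max(0,\cdot)$. The symbol $o(1)$ refers to $\ell\to\infty$, uniformly in all other parameters.

## II. Mathematical Tools

### A. Strongly Convex and Smooth Functions

We use two known results. Both hold in any finite-dimensional inner product space.

**Mean Hessian Theorem (MHT) [1]:** If $f$ is $\mu$-strongly convex and $L$-smooth, then for any $x,y$ there is a self-adjoint $A$ with spectrum in $[\mu,L]$ such that $\nabla f(y)-\nabla f(x)=A(y-x)$. ∎

**Interpolation Theorem [12]:** Finitely many triples $(x_i,g_i,\varphi_i)$ are the points, gradients and values of a $\mu$-strongly convex, $L$-smooth function if and only if, for all $i\ne j$,

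$$\varphi_i-\varphi_j-\langle g_j,x_i-x_j\rangle\ge\frac{\|g_i-g_j\|^2}{2L}+\frac{\mu}{2(1-\mu/L)}\Big\|x_i-x_j-\frac{g_i-g_j}L\Big\|^2.\tag{4}$$

∎

### B. An Energy Inequality for Local Updates

**Local Energy Lemma (LEL):** Let $\eta\le1/L$ and $f(0)=0$, and set $g=\nabla f(0)$ and $G=\tau g$. Consider the trajectory $y_{k+1}=y_k-s_k$, where $s_k=\eta\nabla f(y_k)$. Define

$$u=y_0-y_T,\qquad\Phi_k=2\eta f(y_k)-\|s_k\|^2,\qquad R=\eta\mu\sum_k\|y_k-\theta(s_k-\eta g)\|^2.$$

Then

$$\|y_0\|^2-\|y_T\|^2\ge T\Phi_{T-1}+\sum_k(\theta+2k)\|s_k\|^2+\frac{\|G\|^2-2\langle G,u\rangle}\ell+R.\tag{5}$$

Moreover,

$$T\Phi_{T-1}\ge2\langle G,y_{T-1}\rangle+\mu\tau\|y_{T-1}\|^2-T\|s_{T-1}\|^2,\tag{6}$$

$$T\Phi_{T-1}\ge2\langle G,y_T\rangle+\mu\tau\|y_T+\eta g\|^2+\|G\|^2/T.\tag{7}$$

∎

*Proof of the LEL.* Inequality (4) with $x_i=0$ and $x_j=y_k$ gives

$$\begin{aligned}\|y_k\|^2-\|y_{k+1}\|^2&=2\langle s_k,y_k\rangle-\|s_k\|^2\\&\ge\Phi_k+\theta\|s_k-\eta g\|^2+\eta\mu\|y_k-\theta(s_k-\eta g)\|^2.\end{aligned}$$

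With $x_i=y_k$ and $x_j=y_{k+1}$, and since $\theta\ge1$, it gives

$$2\eta[f(y_k)-f(y_{k+1})]\ge2\langle s_{k+1},s_k\rangle+\theta\|s_k-s_{k+1}\|^2\ge\|s_k\|^2+\|s_{k+1}\|^2.$$

Hence $\Phi_k\ge\Phi_{k+1}+2\|s_{k+1}\|^2$, so $\sum_k\Phi_k\ge T\Phi_{T-1}+\sum_k2k\|s_k\|^2$. Summing the first display over $k$ now yields (5).

Inequality (6) is strong convexity. For (7), note that $f$ is also $(1/\eta)$-smooth. With this constant, (4) gives

$$2\eta f(y_{T-1})\ge2\eta\langle g,y_T+s_{T-1}\rangle+\|s_{T-1}-\eta g\|^2+\eta\mu\|y_T+\eta g\|^2.$$

Subtract $\|s_{T-1}\|^2$ and multiply by $T$. ∎

## III. DGD and Diffusion over Directed Networks

### A. Communication Network Topology

Let $K=I-W$. We assume that

$$W\mathbf1=\mathbf1,\qquad\pi^\top W=\pi^\top,\qquad\|W\|\le1,\qquad\ker K=\operatorname{span}\{\mathbf1\}.\tag{8}$$

Every matrix allowed in [1] satisfies (8) with uniform $\pi$. By Jensen's inequality, so does every irreducible, nonnegative, row-stochastic matrix, with its Perron vector $\pi$. Note that $K$ is invertible on $\mathcal V$.

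Let $\mathcal E(v)=\|v\|^2-\|Wv\|^2\ge0$. Both $\mathcal E(v)$ and $Kv$ depend only on $\tilde v$, and

$$2\langle v,Kv\rangle=\mathcal E(v)+\|Kv\|^2.\tag{9}$$

For $h>0$ define

$$\Gamma(h)=\min_{v\in\mathcal V,\ \|v\|=1}\Big\{\mathcal E(v)+\frac{\|Kv\|^2}h\Big\}.\tag{10}$$

This number is positive and independent of $d$. We call $\Gamma=\Gamma(H)$ the *harmonic gap*. For uniform $\pi$, it is the second-smallest eigenvalue of $I-W^\top W+K^\top K/H$.

### B. The Algorithms

Let every block of $x_*$ be the minimizer of $\sum_n\pi_nf_n$. (To minimize the unweighted average, rescale $f_n$ by $1/(N\pi_n)$ and adjust $\mu$ and $L$.) We normalize so that $x_*=0$ and $f(0)=0$. Then $g=\nabla f(x_*)$ lies in $\mathcal V$.

An iteration starts the local trajectory $y_{k+1}=y_k-\eta\nabla f(y_k)$ at $y_0=x_t$ and returns

$$x_{t+1}=Wy_{T-1}-\eta Z\nabla f(y_{T-1}),\tag{11}$$

where $Z=I$ for DGD and $Z=W$ for diffusion.

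Let $v$ be the communicated vector: $v=y_{T-1}$ for DGD and $v=y_T$ for diffusion. In both cases $x_{t+1}=y_T-Kv$. With $u=y_0-y_T$, the point $y_0$ is therefore a fixed point if and only if

$$u=-Kv.\tag{12}$$

### C. Convergence to a Fixed Point

Let $a\in[0,1)$ satisfy $\|W-aI\|\le1-a$. For nonnegative $W$ one can take $a=\min_nW_{nn}$. For symmetric $W$ with smallest eigenvalue $\lambda_N$, one can take $a=(1+\lambda_N)/2$. We assume throughout that

$$\eta\le\frac{2a}{L+\mu}\ \text{ for DGD},\qquad\eta\le\frac2{L+\mu}\ \text{ for diffusion}.\tag{13}$$

For symmetric $W$, these are the conditions in [1].

With $A$ from the MHT, both $I-\eta A$ and $W(I-\eta A)$ have norm at most $1-\eta\mu$. For DGD,

$$\|W-\eta A\|\le1-a+\|aI-\eta A\|\le1-\eta\mu.$$

An iteration is thus a composition of $T$ contractions and has a unique fixed point $\hat x$.

Define the *worst-case error* $B$ as the supremum of $\|\hat x-x_*\|/\|g\|$ over all dimensions and all admissible objectives with $g\ne0$. Then

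$$\|x_t-x_*\|\le(1-\eta\mu)^{Tt}\|x_0-\hat x\|+B\|g\|.\tag{14}$$

Each of the $T$ contractions moves the origin by at most $\eta\|g\|$, so it preserves the ball of radius $\|g\|/\mu$. Hence $B\le1/\mu$, and $\hat x=x_*$ when $g=0$.

### D. Distance to the Optimum: a Single Local Update

Let $m=(L+\mu)/2$, $\delta=(L-\mu)/2$, and

$$\sigma=\inf_{v\in\mathcal V,\ Zv\ne0}\frac{\|(K/\eta+mZ)v\|}{\|Zv\|}.$$

**Single-Update Theorem (SUT):** For $T=1$,

$$B\le B_1:=\begin{cases}\dfrac m{\sqrt{\mu L(\sigma^2-m^2)}},&\sigma\delta\ge m^2,\\[3mm]\dfrac1{\sigma-\delta},&\sigma\delta<m^2,\end{cases}\tag{15}$$

with $B_1=0$ if $\sigma=\infty$. For every circulant $W$, $B=B_1$. ∎

*Proof of the SUT.* By (9), $2\langle Kv,Zv\rangle=\mathcal E(v)\pm\|Kv\|^2$, with the plus sign for DGD. Since $\eta m\le1$, expanding the numerator of $\sigma$ shows that $\sigma\ge m$.

At the fixed point, $\hat x=Zv$ and $\eta\nabla f(\hat x)=-Kv$. The MHT gives $\|\nabla f(\hat x)-g-m\hat x\|\le\delta\|\hat x\|$. Splitting the left side orthogonally,

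$$m^2\|\bar v\|^2+\|(K/\eta+mZ)\tilde v+g\|^2\le\delta^2\|\hat x\|^2.$$

Suppose $\hat x\ne0$, and let $b=\|Z\tilde v\|/\|\hat x\|$. Since $m^2-\delta^2=\mu L$, we obtain $\sqrt{\mu L}/m\le b\le1$ and

$$\|g\|/\|\hat x\|\ge\psi(b):=\sigma b-\sqrt{m^2b^2-\mu L}.$$

The function $\psi$ is convex, with $\psi'(1)=\sigma-m^2/\delta$. If this derivative is negative, the minimum is $\psi(1)=\sigma-\delta$. Otherwise it is the stationary value $\sqrt{\mu L(\sigma^2-m^2)}/m$. This proves (15). Equality for circulant $W$ is shown in Appendix D. ∎

*Comparison with (1).* The topology factor of [1] is $\Lambda=\|K^{-1}\|$ for DGD and $\Lambda=2\|K^{-1}W\|$ for diffusion, with norms taken on $\mathcal V$.

- For DGD, $\sigma^2-m^2\ge(\eta\Lambda)^{-2}$, and $\psi$ is at least its stationary value.
- For diffusion, (1) requires $\eta L\Lambda\le1$. Then $\sigma-\delta\ge2/(\eta\Lambda)-L\ge1/(\eta\Lambda)$. Also, $\psi(b)\ge(\sigma-\delta)b$.

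In both cases, and without symmetry,

$$B\le\eta\,\frac{\kappa+1}{2\sqrt\kappa}\,\Lambda.\tag{16}$$

### E. Distance to the Optimum: Multiple Local Updates

**Harmonic Gap Theorem (HGT):** Let $T\ge2$ and $\eta\le1/L$. For both DGD and diffusion,

$$B\le\min\left\{6\sqrt{\frac{\eta T}{\mu\Gamma}},\ \frac1\mu\right\}.\tag{17}$$

∎

*Proof of the HGT.* We first show that the trajectory starting at $\hat x$ satisfies

$$\mu\tau\|z\|^2+R+\mathcal E(v)+\Sigma+2\langle G,\tilde v+Kv/\ell\rangle+\beta\|G\|^2\le0,\tag{18}$$

for quantities $z,\Sigma,\beta,h$ such that

$$\Sigma\ge\|Kv\|^2/h,\qquad\beta\ge1/\ell,\qquad\|\hat x\|\le\|z\|+\eta\|g\|.$$

*1) Diffusion.* Here $\hat x=Wv$, so $\|y_T\|^2-\|y_0\|^2=\mathcal E(v)$. Combining (5), (7) and (12), and using $G\in\mathcal V$, gives (18) with

$$z=v+\eta g,\qquad\beta=\frac1\ell+\frac1T,\qquad\Sigma=\sum_k(\theta+2k)\|s_k\|^2.$$

Since $\sum_ks_k=u$, the Cauchy–Schwarz inequality allows $h=H$. Also, $\|\hat x\|\le\|v\|\le\|z\|+\eta\|g\|$.

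*2) DGD.* Write $s=s_{T-1}$. Then $y_T=v-s$ and $y_0=Wv-s$, so

$$\|y_T\|^2-\|y_0\|^2=\mathcal E(v)+2\langle u,s\rangle.$$

Set $w=\theta+T-2$ and $H_-=\sum_{k=0}^{T-2}(\theta+2k)^{-1}$. Combining (5), (6) and (12) gives (18) with $z=v$, $\beta=1/\ell$, and

$$\begin{aligned}\Sigma&=\sum_{k=0}^{T-2}(\theta+2k)\|s_k\|^2+w\|s\|^2+2\langle u,s\rangle\\&\ge\frac{\|u-s\|^2}{H_-}+w\|s\|^2+2\langle u,s\rangle\ \ge\ \frac{w+2-H_-}{1+wH_-}\|u\|^2.\end{aligned}$$

The last step minimizes over $s$. We take $h=(1+wH_-)/(w+2-H_-)$. The bound on $\|\hat x\|$ holds because the last contraction maps $v$ to $\hat x$ and $0$ to $-\eta g$.

*3) Eliminating the disagreement.* Let $\zeta=\ell^{-1}+\ell^{-2}-\beta/h$. Appendix A shows that, for both algorithms,

$$0<h\le3H,\qquad h\le(1+o(1))H,\qquad\zeta\le\frac1{1+\ell}+\frac1T.\tag{19}$$

Set $Q=\mathcal E(v)+\|Kv\|^2/h$ and $M=\|\tilde v+Kv/\ell\|$. By (9), and since $\|K\|\le2$,

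$$M^2-\beta Q=\|\tilde v\|^2-(\beta-1/\ell)\mathcal E(v)+\zeta\|Kv\|^2\le(1+4\zeta^+)\|\tilde v\|^2.$$

If $\tilde v\ne0$, then $Q\ge\Gamma(h)\|\tilde v\|^2>0$. Inserting $2\|G\|M\le Q+\|G\|^2M^2/Q$ into (18) gives

$$\mu\tau\|z\|^2+R\le\frac{M^2-\beta Q}Q\|G\|^2\le\frac{1+4\zeta^+}{\Gamma(h)}\|G\|^2.\tag{20}$$

If $\tilde v=0$, the final bound in (20) follows directly from (18).

By (19), $\Gamma(h)\ge\Gamma/3$ and $\zeta\le3/2$. Hence $\|z\|^2\le21\tau\|g\|^2/(\mu\Gamma)$. Next, $1/H\le\theta$ and (9) give $\Gamma\le4\theta$, so $\eta^2\le2\tau/(\mu\Gamma)$. Since $\sqrt{21}+\sqrt2<6$, the first bound in (17) follows. The second was shown in Section III.C. ∎

## IV. Tightness of the Bound

**Converse of the HGT:** Let $T\ge2$ and $\eta\le1/L$. In (i) and (ii), $W$ is any matrix satisfying (8), the algorithm is DGD or diffusion, and $W,\eta,T,L$ are held fixed as $\mu\to0$.

(i) There is an absolute constant $c_0>0$ such that

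$$\liminf_{\mu\to0}\mu B^2\ge c_0\frac{\eta T}\Gamma.$$

(ii) Both $\liminf_{\mu\to0}\mu B^2$ and $\limsup_{\mu\to0}\mu B^2$ equal

$$(1+o(1))\frac{\eta T}{2\Gamma}.$$

(iii) For diffusion with a circulant $W$ such that $\|2W-I\|\le1$, and for every $\mu<L$,

$$B\ge\frac{1-1/\kappa}{14}\min\left\{\sqrt{\frac{\eta T}{\mu\Gamma}},\ \frac1\mu\right\}.$$

∎

*Proof of the upper estimate in (ii).* By scaling, take $\|g\|=1$. Inequality (18) gives

$$\Gamma(h)\|\tilde v\|^2\le\mathcal E(v)+\Sigma\le2\tau(1+2/\ell)\|\tilde v\|.$$

Thus $\tilde v$, $u$ and $\Sigma$ are bounded independently of $\mu$ and of the objectives. By the definition of $\Sigma$, so is every $s_k$. Therefore $z$ and the $T$ vectors appearing in $R$ lie within a distance $C$ of $\hat x$, where $C$ depends only on $W,\eta,T,L$.

The left side of (20) is then at least $2\mu\tau[(\|\hat x\|-C)^+]^2$. Consequently,

$$\limsup_{\mu\to0}\mu B^2\le\frac{(1+4\zeta^+)\tau}{2\Gamma(h)}.$$

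Now use (19) and $T\ge\ell$. ∎

The lower estimates are proved in Appendices B–D.

## V. Additional Discussion and Extensions

### A. Dependence on the Topology and on $T$

Let $W$ be symmetric and positive semidefinite, with spectral gap $\gamma$. Then $\Gamma\ge\gamma+\gamma^2/\ell$, and the HGT gives

$$B\le6\min\left\{\frac{\sqrt\kappa\,\tau}\gamma,\ \sqrt{\frac\tau{\mu\gamma}},\ \frac1\mu\right\}.$$

This grows first as $T$, then as $\sqrt T$, and finally saturates. In comparison, the leading term in [1] is of order $\kappa\tau/\gamma$.

The table gives the order of $\sqrt{\tau/(\mu\Gamma)}$ for four topologies, where $U$ is the cyclic shift. The last row applies to diffusion only.

| Topology | $\ell\le1$ | $\ell\ge1$ |
|---|---|---|
| Complete graph | $\tau\sqrt\kappa$ | $\sqrt{\tau/\mu}$ |
| Undirected ring, $(2I+U+U^\top)/4$ | $\min\{N^2\tau\sqrt\kappa,\ N\sqrt{\tau/\mu}\}$ | $N\sqrt{\tau/\mu}$ |
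| Directed ring, $(I+U)/2$ | $N\tau\sqrt\kappa$ | $N\sqrt{\tau/\mu}$ |
| Directed ring without loops, $U$ | $N\tau\sqrt\kappa$ | $N\sqrt{\tau\ln(1+\ell)/\mu}$ |

### B. Quadratic Objectives Are Not the Worst Case

Let $q(\rho)=\eta\sum_k(1-\eta\rho)^k$. For federated learning with quadratic objectives and $\eta\le1/L$, the worst-case error over all weights and dimensions is [8]

$$B_{\rm quad}=\frac{q(\mu)-q(L)}{2\sqrt{\mu L\,q(\mu)q(L)}}.$$

Hence $\lim_{\mu\to0}\mu B_{\rm quad}^2=(1+o(1))\tau/4$. Here $\Gamma=1+1/H$, so part (ii) of the converse shows that general objectives are asymptotically worse by exactly $\sqrt2$.

On other networks the ratio is unbounded. Consider diffusion with quadratic objectives. Along each Hessian eigenvector, $s_k=b^ks_0$ for some $b\in[0,1]$. Expanding the square and using $2b^{2k+1}\le b^{2k}+b^{2k+2}$ gives

$$\Big(\sum_kb^k\Big)^2\le2\sum_k(2k+1)b^{2k}.$$

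Thus $\Sigma\ge\|u\|^2/2$, and for quadratics the HGT holds with $\min\{H,2\}$ in place of $H$. The logarithm in the table therefore arises only from nonquadratic objectives.

### C. Signed Weights with $\|W\|>1$

Let $T=1$, and replace (8) by the single assumption $W^t\to\mathbf1\pi^\top$. For small enough $\eta$, both the contraction factor $c=1-\eta\mu$ and the bound (15) remain valid.

To see this, choose a norm $\|\cdot\|_\circ$ on $\mathcal V$ in which $W$ has norm $\varrho<1$. By the MHT, the difference $e$ of two iterates is mapped to $e'=We-\eta Z(\mu e+r)$, where $\langle r,e\rangle\ge\|r\|^2/L$. Therefore

$$\begin{aligned}\|\bar e'\|^2&\le c^2\|\bar e\|^2+2c\eta\|r\|\|\tilde e\|-(2c\eta/L-\eta^2)\|r\|^2,\\\|\tilde e'\|_\circ&\le(\varrho+O(\eta))\|\tilde e\|_\circ+O(\eta)\|r\|.\end{aligned}$$

Square the second inequality, add the first, and maximize over $\|r\|$. For small enough $\eta$,

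$$\|\bar e'\|^2+\|\tilde e'\|_\circ^2\le c^2\|\bar e\|^2+(\varrho^2+O(\eta))\|\tilde e\|_\circ^2\le c^2(\|\bar e\|^2+\|\tilde e\|_\circ^2).$$

This is the claimed contraction, in an adapted norm. The proof of (15) used $\|W\|\le1$ only to obtain $\sigma\ge m$, which now holds for small $\eta$ because $K$ is invertible on $\mathcal V$.

## VI. Concluding Remarks

The contraction framework of [1] extends to deterministic asymmetric weights with the same contraction factor. With multiple local updates, the harmonic gap determines the worst-case error of ill-conditioned problems on every network satisfying (8).

We have not optimized the constants $6$ and $c_0$. For $T\ge2$ and small $\kappa$, the first-order bound in [1] can be smaller than (17). The exact worst case at fixed $\kappa$ and $T\ge2$ remains open, as does the worst case for a scalar parameter.

## Appendix

### A. Derivation of (19)

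Convexity of $x\mapsto1/x$ gives, for $j\ge1$,

$$\sum_{k=0}^{j-1}\frac1{\theta+2k}\le\frac j2\Big(\frac1\theta+\frac1{\theta+2j-2}\Big)=\frac{j(\theta+j-1)}{\theta(\theta+2j-2)}.\tag{21}$$

For diffusion, $h=H$. Using (21) with $j=T$,

$$T^2\zeta=\theta(\theta+T)-\frac{(\theta+1)T}H\le\frac{\theta(T-1)(T-2)}{\theta+T-1}\le\frac{T^2}{1+\ell}.$$

For DGD, the arithmetic–harmonic mean inequality gives $wH_-\ge T-1$. Hence

$$h\le\frac T{T-1}\cdot\frac w{w+2-H_-}\cdot H.$$

Since $H_-\le1+(T-2)/3$, we have $w+2-H_-\ge2w/3$, so $0<h\le3H$. Moreover, $H_-/w\to0$ as $\ell\to\infty$, by (3) and $T\ge\ell$. Thus $h\le(1+o(1))H$.

Finally, (21) with $j=T-1$ gives $1+wH_-\le T(1+\ell)^2/(1+2\ell)$. Together with $H_-\le\ell$, this yields

$$\frac1h\ge\Big(1+\frac1\ell-\frac\ell T\Big)\Big(1-\frac{\ell^2}{(1+\ell)^2}\Big)\ge1+\frac1\ell-\frac\ell T-\frac\ell{1+\ell}.$$

Substituting into $\zeta=(1+1/\ell-1/h)/\ell$ completes the proof. ∎

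### B. An Auxiliary Result on Lifting

A *test problem* consists of scalar functions $F_n(x)=g_nx+\chi_n(x)$, together with gradient trajectories of these functions that satisfy (12). We require that $0\ne g\in\mathcal V$ and that each $\chi_n$ is nonnegative, convex and $L$-smooth.

For agent $n$, with the agent index suppressed on the trajectory, set

$$r_k=\chi_n'(y_k),\qquad\omega_k=r_ky_k-\chi_n(y_k)-\frac{r_k^2}{2L},\qquad J_n=\frac1T\sum_k\omega_k.$$

Let $J=\sum_n\pi_nJ_n$.

**Lifting Lemma:** For every test problem, $\liminf_{\mu\to0}\mu B^2\ge J/\|g\|^2$. ∎

*Proof.* We may assume $J>0$.

First we make (4), with $\mu=0$, strict between all trajectory points. Choose $v'$ such that $Kv'$ has no zero entry. Append a second coordinate with objectives $L(x-p_n)^2/4$ and $g_n=0$, where $p_n$ is chosen so that the trajectory has $v=\varepsilon v'$ and $u=-\varepsilon Kv'$. Each agent's points are distinct in this coordinate, so (4) is strict there, and hence for the sum of the two functions. The definition of $J$ is additive over coordinates, and $J$ changes by $O(\varepsilon^2)$. It therefore suffices to treat a strict two-dimensional problem.

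Fix $0<J'<J$ and set $D=\sqrt{J'/\mu}$. For agent $n$, define $b_k=(J_n-\omega_k)/D$ and $\xi_{k+1}=\xi_k-\eta b_k$, with $\xi_k=0$ at the index that defines $v$. Then $\sum_kb_k=0$, and $b_k,\xi_k=O(1/D)$. Prescribe the following data in $\mathbb R^3$:

| Index | Point | Gradient | Value |
|---|---|---|---|
| $k<T$ | $(D+\xi_k,\ y_k)$ | $(b_k,\ g_n+r_k)$ | $F_n(y_k)$ |
| $*$ | $0$ | $((J_n-J)/D,\ g_n)$ | $J/2-J_n$ |

We check (4) as $\mu\to0$.

- Between trajectory points, it converges to the strict inequality arranged above.
- For $(i,j)=(*,k)$, the left side tends to $|r_k|^2/(2L)+J/2$ and the right side to $|r_k|^2/(2L)+J'/2$.
- For $(i,j)=(k,*)$, the right side has the same limit, and the left side tends to $\chi_n(y_k)+J/2$. Nonnegativity and smoothness give $\chi_n(y_k)\ge|r_k|^2/(2L)$.

For all sufficiently small $\mu$, the interpolation theorem thus supplies admissible objectives $f_n$. Their gradients at the origin have weighted mean zero, so $x_*=0$. In the new coordinate, $u=0$ and $v=D\mathbf1$, so (12) still holds.

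The fixed point therefore satisfies $\mu\|\hat x\|^2\to J'$, while $\|\nabla f(0)\|\to\|g\|$. Let $J'\to J$. ∎

### C. Lower Bounds in Parts (i) and (ii) of the Converse

Let $v$ be a minimizer in (10) for $h=H$ and $d=1$, and let $u=-Kv$. We construct three test problems with these vectors.

*1) Harmonic steps.* Let $\ell\ge1$ and $S=\sum_k(\theta+k)^{-1}$. Then $S=\ln(1+\ell)+O(1)=(2+o(1))H$. Take $G=\tau g=-\Gamma v$.

Consider one agent and suppress its index. By reflection, assume $u\ge0$. Prescribe

$$s_k=\frac u{S(\theta+k)},\qquad0\le k\le T,$$

and position the trajectory so that it passes through $v$ at the required index.

Let $F'$ interpolate the values $F'(y_k)=s_k/\eta$ linearly, and give it slope $L$ outside $[y_T,y_0]$. Its interior slopes are $1/[\eta(\theta+k+1)]\le L$, so $F$ is convex and $L$-smooth. Normalize $F(y_T)=0$, and let

$$\chi(x)=F(x)-g(x-y_T)+\Delta,\qquad\Delta=\max_x\{g(x-y_T)-F(x)\}.$$

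Then $\chi\ge0$. Considering $x\le y_T$ and $x\ge y_T$ separately,

$$\Delta\le\frac{(s_T/\eta)^2+g^2}L+\sum_ks_k\,(g-s_{k+1}/\eta)^+.$$

Since $s_k\le2s_{k+1}$, each summand is at most $2|g|\sqrt{\eta|g|s_{k+1}}$. Also, $Ts_T\le u/S$ and $\sum_k\sqrt{s_{k+1}}\le2\sqrt{Tu/S}$. Hence

$$2\tau\Delta\le\frac{2u^2}{S^2}+\frac{2G^2}\ell+8|G|^{3/2}\sqrt{u/S}.$$

The remaining terms of $2\tau J_n$ satisfy

$$2\sum_ks_ky_k=y_0^2-y_T^2+\sum_ks_k^2,\qquad2\eta\sum_kF(y_k)\le\sum_k2(k+1)s_k^2,$$

$$\frac\eta L\sum_kr_k^2\le2\theta\sum_ks_k^2+\frac{2G^2}\ell.$$

Moreover, $\sum_k(2k+2\theta+1)s_k^2\le u^2(2S+2)/S^2$. Combining these estimates,

$$2\tau J_n\ge y_0^2-y_T^2-2Gy_T-\Big(\frac2S+\frac4{S^2}\Big)u^2-\frac{4G^2}\ell-\frac{8|G|^{3/2}|u|^{1/2}}{\sqrt S}.\tag{22}$$

Now average over the agents. For diffusion, the first three terms give $2\Gamma-\mathcal E(v)$. For DGD, $y_T=v-tu$ with $0<t\le1/(ST)$. Since $\langle G,u\rangle\ge0$, the same terms give at least $2\Gamma-\mathcal E(v)-2t\|u\|^2$.

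By Hölder's inequality, $\|u\|\le2$ and $\Gamma\le1+4/H$, the last two terms of (22) average to $o(1)\Gamma$. Therefore

$$2\tau J\ge2\Gamma-\mathcal E(v)-(1+o(1))\frac{\|Kv\|^2}H-o(1)\Gamma\ge(1-o(1))\Gamma.$$

As $\|g\|=\Gamma/\tau$, the lifting lemma proves the lower estimate in (ii). It also proves (i) whenever $\ell$ exceeds an absolute constant $\ell_1\ge1$. For the remaining two constructions, assume $\ell\le\ell_1$.

*2) Quadratic functions, when $\|Kv\|\le1/2$.* Take $\chi_n(x)=L(x-p_n)^2/2$. Then $s_k=t_ku$, where the weights $t_k\propto(1-\eta L)^k$ are nonincreasing and sum to one. For any $g$, the prescribed $u$ and $v$ are realized by a suitable $p$.

The time average of the trajectory is $y_{\rm av}=v-\alpha Kv$. For diffusion, $\alpha=\frac1T\sum_k(k+1)t_k$, and for DGD, $\alpha$ is smaller by $t_{T-1}$. In both cases $0\le\alpha\le(T+1)/(2T)$.

Here $\omega_k=r_kp_n$, $\eta\sum_kr_k=u-G$, and $p=y_{\rm av}-(u-G)/\ell$. Thus

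$$\tau J=\langle u-G,y_{\rm av}\rangle-\frac{\|u-G\|^2}\ell=-E-\langle G,\nu\rangle-\frac{\|G\|^2}\ell,$$

where $\nu=y_{\rm av}+2Kv/\ell$ and

$$E=\langle Kv,y_{\rm av}\rangle+\frac{\|Kv\|^2}\ell=\frac{\mathcal E(v)}2+\Big(\frac12-\alpha+\frac1\ell\Big)\|Kv\|^2.$$

Since $H\le\ell\le T$, we have $0<E\le(1+H/2)\Gamma$. Also, $\|\nu\|^2=\|y_{\rm av}\|^2+4E/\ell$. The choice $G=-2E\nu/\|\nu\|^2\in\mathcal V$ gives

$$\frac J{\|g\|^2}=\frac{\tau\|y_{\rm av}\|^2}{4E}\ge\frac\tau{16(1+\ell_1/2)\Gamma}.$$

*3) Functions with a flat interval, when $\|Kv\|>1/2$.* In this case $\ell\ge H\ge1/(4\Gamma)$. Let $\ell'=\min\{\ell,1/256\}$ and $L'=\ell'/\tau\le L$.

First consider one agent with $g=1/\tau$, $y_0=1$, and

$$\chi(x)=\frac{L'}2\operatorname{dist}(x,[p,7/8])^2,\qquad0\le p\le3/4.$$

Set $e(x)=(x-7/8)^+-(p-x)^+$. The trajectory obeys $y_{k+1}=y_k-1/T-\ell'e(y_k)/T$. This map is nonexpansive and $|e(1-k/T)|\le1$, so $|y_k-(1-k/T)|\le\ell'$.

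At $p=0$, comparison of a left Riemann sum with its integral gives $\frac1T\sum_ke(1-k/T)\ge1/128$. At $p=3/4$, reversing the order of the negative terms and using $T\ge2$ gives

$$\frac1T\sum_ke(1-k/T)\le\frac1T\sum_k\big[(1/8-k/T)^+-(1/4-k/T)^+\big]\le-\frac3{128}.$$

Replacing $1-k/T$ by $y_k$ changes these averages by at most $1/256$. By continuity, some $p$ gives $\sum_kr_k=0$, and hence $y_T=0$.

Now $\omega_k$ is at least $r_k$ times the projection of $y_k$ onto $[p,7/8]$. Therefore

$$\frac1T\sum_k\omega_k\ge L'\Big(\frac78-p\Big)\frac1T\sum_k\Big(y_k-\frac78\Big)^+\ge\frac{L'}{2048}.$$

For agent $n$, scale this trajectory and its interval by $u_n$, and translate them to match $v_n$. Translation leaves $J_n$ unchanged because $\sum_kr_k=0$. We obtain $g=u/\tau\in\mathcal V$ and $J/\|g\|^2\ge\tau\ell'/2048$.

Finally, $\ell'\ge\ell/(256\ell_1)\ge1/(1024\ell_1\Gamma)$. Together with the lifting lemma, this completes the proof of (i). ∎

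### D. Circulant Networks

For circulant $W$, $\pi$ is uniform. Let $(e_n)$ be a nonconstant Fourier eigenvector with $|e_n|=1$ and eigenvalue $\lambda$. Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. For $D\ge0$ and $\gamma\in\mathbb C$, set

$$v_n=(D,e_n),\qquad u_n=(0,-(1-\lambda)e_n),\qquad g_n=(0,-\gamma e_n).$$

Then (12) holds and $g\in\mathcal V$.

The quadratic $g_n^\top x+x^\top A_nx/2$ realizes these data if $g_n=\epsilon(A_n)u_n-A_nv_n$. Here $\epsilon(\rho)=1/q(\rho)-\rho$ for diffusion, with $q$ as in Section V.B, and $\epsilon(\rho)=1/\eta$ for DGD with $T=1$.

Let $d_\rho=g_n-\epsilon(\rho)u_n+\rho v_n$. If $d_\mu\perp d_L$, the condition holds with $A_n=\mu I+(L-\mu)P_n$, where $P_n$ projects onto the span of $d_\mu$. Indeed, $(I-P_n)d_\mu+P_nd_L=0$.

Write $p_\rho=\rho+(1-\lambda)\epsilon(\rho)$ and $p_c=(p_\mu+p_L)/2$. The orthogonality condition is

$$\mu LD^2+|\gamma-p_c|^2=|p_L-p_\mu|^2/4.\tag{23}$$

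*Equality in the SUT.* We may assume $\sigma<\infty$. Choose a Fourier mode that attains $\sigma$, and let $\lambda_Z$ be the corresponding eigenvalue of $Z$. Then

$$|p_c|=\sigma|\lambda_Z|,\qquad|p_L-p_\mu|=2\delta|\lambda_Z|,\qquad\|\hat x\|^2=D^2+|\lambda_Z|^2.$$

The smallest $|\gamma|$ allowed by (23) is $\sigma|\lambda_Z|-\sqrt{\delta^2|\lambda_Z|^2-\mu LD^2}$. It gives $\|g\|/\|\hat x\|=\psi(b)$ with $b=|\lambda_Z|/\|\hat x\|$. Varying $D$ produces every $b\in[\sqrt{\mu L}/m,1]$, so $B=B_1$. ∎

*Part (iii) of the converse.* Choose a Fourier mode that attains $\Gamma$. The condition $|2\lambda-1|\le1$ gives $\operatorname{Re}\lambda\ge0$ and $0\le\operatorname{Re}(1-\lambda)\le1-|\lambda|^2$. Also, $\epsilon(\rho)=(1-\eta\rho)^T/q(\rho)\in[0,1/\tau]$. Using $H\le\ell$,

$$0<Y:=\operatorname{Re}(p_\mu\overline{p_L})\le\mu L+\frac{2L}\tau\operatorname{Re}(1-\lambda)+\frac{|1-\lambda|^2}{\tau^2}\le L\Big(\mu+\frac{2\Gamma}\tau\Big).$$

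Taking $\gamma=Y/\overline{p_c}$ in (23) gives

$$B^2\ge\frac{D^2}{|\gamma|^2}=\frac{|p_L-p_\mu|^2}{4\mu LY}.$$

It remains to bound the numerator. With $b=1-\eta\rho\in[0,1]$,

$$\Big(\sum_kb^k\Big)^2\le\sum_k(2k+1)b^k\le4\sum_{k=1}^{T-1}kb^{k-1},$$

which says that $(1/q)'(\rho)\ge1/4$. Since $p_\rho=\lambda\rho+(1-\lambda)/q(\rho)$, it follows that $\operatorname{Re}(p_L-p_\mu)\ge(L-\mu)/4$. Hence

$$B\ge\frac{1-1/\kappa}{8\sqrt{\mu^2+2\mu\Gamma/\tau}},$$

and (iii) follows from $8\sqrt3<14$. ∎
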